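# MINIMAX RATES FOR MULTI-MODE DEEP MATRIX AND TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-mode deep factorization completes a matrix or tensor with a Tucker model whose factors are produced by neural networks with trainable inputs. Its known error bound (Fan, 2022) has order $(p/|\Omega|)^{1/4}$, where $p$ counts the parameters and $|\Omega|$ counts the observed entries. That bound also contains a noise term that does not vanish. This paper proves a bound of order $(p_*/|\Omega|)^{1/2}$, up to a logarithm, without that term. The effective count $p_*$ never exceeds $p$, and for fixed Frobenius norms it stays bounded as the latent dimensions, the widths and the core grow. For every Lipschitz activation vanishing at zero, each additional layer improves the exponent in the cost of the latent variables. For a broad family of architectures, we show that the bound is minimax optimal up to logarithms for ReLU, and that its exponents cannot be improved for any nonlinear activation.

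## 1 Introduction

Matrix and tensor completion estimate an array from a small random set of noisy entries. Factorization models for this task are usually fitted with weight decay, and are often much larger than the data require. It is therefore natural to ask how their error depends on the norms that weight decay controls, and whether their size matters.

**Notation** A tensor is a function on $\mathcal I=[n_1]\times\cdots\times[n_k]$, and $N=\prod_jn_j$. A matrix $H$ with $n_j$ columns is a vector-valued function on $[n_j]$, and hence a function of $\omega\in\mathcal I$ through $\omega_j$. The Euclidean norm of a vector is $|\cdot|$. The norm without a subscript is the root mean square: $\|\mathcal X\|=\|\mathcal X\|_F/\sqrt N$ and $\|H\|=\|H\|_F/\sqrt{n_j}$. Products and inequalities of functions are pointwise. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, and $s=|\Omega|$. Positive constants $c$ are numerical unless stated otherwise, and $c_k$ depends only on $k$. Both may change from line to line.

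**Low-rank matrix completion** Weight decay on a linear factorization controls a Schatten quasi-norm whose index decreases with depth. Negahban & Wainwright (2012) obtained nearly optimal rates over Schatten balls. Ledent & Alves (2024) analyzed these constraints under uniform and arbitrary sampling, with extensions to trainable link functions and neural architectures. The identity between depth and Schatten index fails when activations separate the factors, because activations can increase rank.

**Low-rank and nonlinear tensor completion** Norm-based guarantees are known for max-type norms (Ghadermarzy et al., 2019) and for regularized CP models (Fan et al., 2023). Nonlinear latent variable models have been analyzed under smoothness assumptions, with rates that depend on the latent dimension (Xiang et al., 2021; Lee & Wang, 2023).

**Deep factorization** The closest work is Fan (2022), which introduced the model studied here and bounded its error by counting parameters. Such counts are also used for more recent deep tensor models (Fu et al., 2026). For networks with *observed* inputs, width-independent bounds were proved by Golowich et al. (2018), Vardi et al. (2022), Magen & Shamir (2023) and Shamir (2026). We borrow from the last three the idea of rescaling each neuron and treating its activation as an unknown Lipschitz function. In completion the inputs are also learned, and their cost is the main difficulty.

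**Contributions of this paper** First, we strengthen the main theorem of Fan (2022, Theorem 3). The exponent $1/4$ becomes $1/2$, the noise term disappears, and $p$ is replaced by a count $p_*\le p$ that is bounded independently of all widths. The first two changes rest on standard localization (Bartlett et al., 2005). The third needs a new decomposition of the model class. Second, we prove lower bounds showing that every term of $p_*$ is necessary.

## 2 Why and when is the parameter count too large?

**Assumption 1.** *Let $k\ge2$ and $\mathcal Y=\mathcal X+\mathcal E$, where $\mathcal X$ is fixed and $\|\mathcal X\|_\infty\le\xi$. The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$ variables with $0\le\sigma\le\xi$. The set $\Omega$ is a uniformly random subset of $\mathcal I$ of size $s\ge1$, independent of $\mathcal E$. We observe $\Omega$ and $\mathcal P_\Omega(\mathcal Y)$.*

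Write $\mathcal C[U_1,\dots,U_k]$ for the Tucker product $\omega\mapsto\langle\mathcal C,U_1(\omega_1)\otimes\cdots\otimes U_k(\omega_k)\rangle$. The model of Fan (2022) is

$$\hat{\mathcal X}=\mathcal C[U_1,\dots,U_k],\qquad U_j=g\big(W^{(j)}_{L_j}\,g(\cdots g(W^{(j)}_1Z^{(j)})\cdots)\big).\tag{1}$$

Here $Z^{(j)}\in\mathbb R^{d_j\times n_j}$, $W_l^{(j)}\in\mathbb R^{h^{(j)}_l\times h^{(j)}_{l-1}}$, $h_0^{(j)}=d_j$, $h^{(j)}_{L_j}=m_j$ and $\mathcal C\in\mathbb R^{m_1\times\cdots\times m_k}$. We take $L_j\ge1$ and put $L=\max_jL_j$. The activation $g$ acts entrywise, is $\eta$-Lipschitz, and satisfies $g(0)=0$. The last condition is also used, implicitly, in Fan (2022, Eq. (20)). The case $k=2$ is two-mode deep matrix factorization.

Fix positive budgets, and let $\mathsf S$ be the set of tensors (1) with

$$\|\mathcal C\|_F\le\beta_C,\qquad\|Z^{(j)}\|_F\le\beta_0^{(j)},\qquad\|W_l^{(j)}\|_F\le\beta_l^{(j)}.$$

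Let $\mathsf S_\xi=\{\hat{\mathcal X}\in\mathsf S:\|\hat{\mathcal X}\|_\infty\le\xi\}$, and define

$$\kappa=\frac{\beta_C}{\sqrt N}\prod_{j=1}^k\Big(\eta^{L_j}\prod_{l=0}^{L_j}\beta_l^{(j)}\Big),\qquad T=\frac{\kappa^2s}{\xi^2},\qquad\Lambda=\log(3N+T).$$

Every member of $\mathsf S$ has $\|\hat{\mathcal X}\|\le\kappa$, so $\kappa$ is on the scale of one entry. The number of parameters is

$$p=\sum_jn_jd_j+p_0,\qquad p_0=\prod_jm_j+\sum_j\sum_{l=1}^{L_j}h_l^{(j)}h_{l-1}^{(j)}.$$

In this notation, Theorem 3 of Fan (2022) states that if $\|\mathcal Y\|_\infty\le\xi$, then with probability at least $1-2/N$ a fitted $\hat{\mathcal X}\in\mathsf S_\xi$ satisfies

$$\|\mathcal X-\hat{\mathcal X}\|\le\frac{\|\mathcal P_\Omega(\mathcal Y-\hat{\mathcal X})\|_F}{\sqrt s}+\|\mathcal E\|+c\,\xi\Big(\frac{p\log(\sqrt N\kappa/\xi)}{s}\Big)^{1/4}.\tag{2}$$

We will replace $p$ by

$$p_*=\sum_{j=1}^kn_jr_j+\min\{p_0,\sqrt T\},\qquad r_j=\min\Big\{d_j,\ \big\lceil(T/n_j)^{1/(L_j+3)}\big\rceil\Big\}.\tag{3}$$

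The informal reason is as follows. A matrix of unit Frobenius norm shrinks all but $r$ directions by a factor $r^{-1/2}$, and a 1-Lipschitz activation cannot undo this. Suppose we discard the latent vector and, before each layer, record the current error in those $r$ directions and correct it. The error then shrinks by about $r^{-1/2}$ per layer, whatever the latent dimension. This is a form of the multiplicativity of entropy numbers (Carl & Stephani, 1990), which Smola et al. (2000) applied to multilayer networks.

Two further observations turn this into a bound. The recorded numbers can be quantized with a codebook that does not depend on the weights. Once the code is fixed, the corrected network has known inputs, so the weights and the core cost only $\sqrt T$.

## 3 Upper bound for multi-mode deep factorization

Define the excess training error

$$\Delta(\hat{\mathcal X})=\frac1s\Big(\|\mathcal P_\Omega(\mathcal Y-\hat{\mathcal X})\|_F^2-\|\mathcal P_\Omega(\mathcal Y-\mathcal X)\|_F^2\Big).$$

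**Theorem 1.** *Under Assumption 1, with probability at least $1-1/N$, every $\hat{\mathcal X}\in\mathsf S_\xi$ satisfies*

$$\Big|\,\|\mathcal X-\hat{\mathcal X}\|-\sqrt{\max\{\Delta(\hat{\mathcal X}),0\}}\,\Big|\le\psi,\qquad\psi:=c_kL^{3/4}\,\xi\sqrt{\frac{p_*\Lambda}{s}}.$$

The theorem does not require $\mathcal X\in\mathsf S$. It covers the output of any optimizer, provided that this output lies in $\mathsf S_\xi$.

**Corollary 1.** *Each of the following holds with probability at least $1-1/N$.*

*(a) For any fixed $\mathcal Y=\mathcal X+\mathcal E$ with $\|\mathcal Y\|_\infty\le\xi$, all $\hat{\mathcal X}\in\mathsf S_\xi$ satisfy (2) with its last term replaced by $\psi$.*

*(b) Under Assumption 1, every $\hat{\mathcal X}\in\mathsf S_\xi$ that fits the observations at least as well as $\mathcal X$ satisfies $\|\mathcal X-\hat{\mathcal X}\|\le\psi$.*

*(c) Under Assumption 1, every least-squares solution over $\mathsf S_\xi$ satisfies $\|\mathcal X-\hat{\mathcal X}\|\le\min_{\mathcal X'\in\mathsf S_\xi}\|\mathcal X-\mathcal X'\|+2\psi$.*

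To compare with (2), fix $k$ and $L$ and let $\kappa\ge\xi$. The two logarithms then have the same order. Since $p_*\le p$, the new term, measured in units of $\xi$, is at most a constant times the *square* of the old one.

The gain is larger for wide models. If $n_j=n$, $L_j=L$, $\kappa=\xi$ and $s\ge n$, then for all latent dimensions, widths and core sizes,

$$\psi\le c_kL^{3/4}\xi\sqrt{\log(3N)}\,\Big[\Big(\frac ns\Big)^{\frac{L+2}{2L+6}}+s^{-1/4}\Big].\tag{4}$$

A number of observations nearly linear in $n$ therefore suffices. In contrast, any bound in terms of $p/s$ is vacuous when $m_j=n$.

**Remark 1.** For $n\times n$ matrices, another width-independent bound follows by ignoring the networks. A product of three Frobenius-bounded matrices lies in a Schatten-$2/3$ ball. The rate of Negahban & Wainwright (2012) for that ball, under independent sampling, corresponds to the count $n(T/n)^{1/3}$. For $T\ge n$ and $L_1=L_2=L$, our count is at most of order $n(T/n)^{1/(L+3)}+\sqrt T$. This is polynomially smaller for $T=n^a$ with $1<a<4$. For $a\ge4$ the Schatten count is already at least $n^2$.

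## 4 Lower bound for multi-mode deep factorization

Let $\sigma=\xi$, and define

$$\mathfrak M=\inf_{\hat{\mathcal X}}\sup_{\mathcal X\in\mathsf S_\xi}\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2,\qquad\mathfrak R=\min\Big\{\xi^2,\ \kappa^2,\ \frac{\xi^2p_*}{s}\Big\},$$

where the infimum is over all estimators.

**Theorem 2.** *We always have $\mathfrak M\le c_kL^{3/2}\Lambda\,\mathfrak R$. Suppose in addition that $m_1=\dots=m_k=m\ge2$ and that $d_j\le h_l^{(j)}\le m\le n_j$ for all $j$ and $l$.*

*(a) Let $g$ be ReLU, $\eta=1$, and $d_j\ge1+\log_2m$ for all $j$. Then for all budgets and all $s$,*
$$\mathfrak M\ge c\,\mathfrak R/\log^{c'}(3N),$$
*where $c$ and $c'$ depend only on $k$ and $L$.*

*(b) Let $g$ be any nonlinear $\eta$-Lipschitz function with $g(0)=0$. Let $0<\delta<1$, $m\ge m_0$, and $d_j\ge m^\delta$ for all $j$. Then for every $s$ and every prescribed $\kappa>0$, there are budgets with that value of $\kappa$ for which*
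$$\mathfrak M\ge c\,m^{-\delta}\,\mathfrak R/\log(3N),$$
*where $c$ and $m_0$ depend only on $k,L,g,\eta,\delta$.*

Thus (3) gives the correct joint dependence on the sample size, mode sizes, latent dimensions, core size and norm budget. In particular, (4) is optimal for ReLU up to logarithms when all latent dimensions and widths equal $n$ and $n\le s\le\min\{n^k,n^{L+4}\}$. Part (b) includes the tanh activation used in the experiments of Fan (2022).

**Remark 2.** For linear $g$ and $n\times n$ matrices with $L_1=L_2=L$, the model lies in a Schatten-$\frac2{2L+3}$ ball, whose count is $n(T/n)^{1/(2L+3)}$. Nonlinearity changes this in two ways. A mode benefits only from its own layers, and a term $\sqrt T$ appears whose exponent does not improve with depth.

## 5 Conclusion

The statistical cost of multi-mode deep factorization is governed by the effective count $p_*$. The resulting bound improves the rate of the earlier guarantee and remains informative at arbitrary width.

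The results are statistical and do not give an efficient algorithm for fitting (1). The lower bounds assume noise comparable to $\xi$ and latent dimensions at least logarithmic in the core size. We have not determined the exact logarithmic factors, or the optimal rate for smaller latent dimensions.

## A Proof of theorems

Let $G_\omega$, $\omega\in\mathcal I$, be independent standard Gaussians. For a weight $a:\mathcal I\to[0,\infty)$ and a bounded set $\Phi$ of tensors, define the Gaussian width

$$w_a(\Phi)=\mathbb E\sup_{\phi\in\Phi}\sum_\omega G_\omega a(\omega)\phi(\omega).$$

It is monotone, additive over Minkowski sums, and unchanged by translations and convex hulls.

Besides symmetrization and the contraction principle, we use three known facts. The first two can be found in Boucheron et al. (2013).

**(F1)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

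**(F2)** The supremum of a centered Gaussian process with variances at most $b^2$ exceeds its mean by more than $b\sqrt{2t}$ with probability at most $\exp(-t)$. The expected maximum of $M$ such suprema is at most the largest of their means plus $b\sqrt{2\log M}$.

**(F3)** (Tolstikhin et al., 2014, Theorem 2.) Consider a countable class of functions $\mathcal I\to[-1,1]$ with mean zero and variance at most $v$. Let $Q$ and $Q'$ be the suprema of their sums over $s$ uniform samples drawn with and without replacement, respectively. With probability at least $1-\exp(-t)$,
$$Q'\le\mathbb EQ+\sqrt{2t(sv+2\mathbb EQ)}+t/3.$$

Our classes are subsets of $\mathbb R^N$, so passing to countable dense subsets loses nothing.

### A.1 Proof for Theorem 1

The main step, proved in Appendix B.1, splits the model class into few pieces of small width.

**Lemma 1.** *The set $\mathsf S$ is a union of at most $\exp(c_kLp_*\Lambda)$ pieces. Each piece $\mathsf P$ has a function $e:\mathcal I\to(0,\infty)$ with $\|e\|\le1$ such that, for every weight $a$,*

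$$w_a(\mathsf P)\le c_kL^{3/2}\sqrt\Lambda\;\frac{\xi p_*}{\sqrt s}\,\|ae\|_F.$$

Put $t=c_kL^{3/2}p_*\Lambda\ge1$ with $c_k$ large, and $\rho_0=\xi\sqrt{t/s}$. Then $w_a(\mathsf P)\le\xi ts^{-1/2}\|ae\|_F$ for every piece. Fix a piece and a radius $\rho\ge\rho_0$ for which

$$\mathsf G=\{\hat{\mathcal X}-\mathcal X:\ \hat{\mathcal X}\in\mathsf P\cap\mathsf S_\xi,\ \|\hat{\mathcal X}-\mathcal X\|\le\rho\}$$

is nonempty. Every $f\in\mathsf G$ satisfies $|f|\le2\xi$.

*Sampling.* Draw $\omega^1,\dots,\omega^s$ with replacement, and let $a(\omega)^2$ be the multiplicity of $\omega$. Then $\mathbb E\|ae\|_F\le\sqrt s$. We apply symmetrization, contraction for the map $u\mapsto u^2$ (which is $4\xi$-Lipschitz on $[-2\xi,2\xi]$), and the comparison of Rademacher with Gaussian averages. For either sign, this gives

$$\mathbb E\sup_{f\in\mathsf G}\pm\sum_{i=1}^s\big(f(\omega^i)^2-\|f\|^2\big)\le c\,\xi\,\mathbb Ew_a(\mathsf P)\le c\,\xi^2t.$$

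The functions $\pm(f^2-\|f\|^2)/(4\xi^2)$ take values in $[-1,1]$ and have variance at most $\rho^2/(4\xi^2)$. By (F3), except with probability $2\exp(-t)$,

$$\sup_{f\in\mathsf G}\Big|\sum_\Omega f^2-s\|f\|^2\Big|\le c\big(\xi^2t+\xi\rho\sqrt{st}\big)\le c\,s\rho\rho_0.\tag{5}$$

*Large values of $e$.* Let $y=\min\{1,te^2/s\}$, whose mean over $\mathcal I$ is at most $t/s$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $\exp(y)\le1+2y$, we get $\mathbb E\exp(\sum_\Omega y)\le\exp(2t)$. Hence $\sum_\Omega y\le3t$ except with probability $\exp(-t)$. On that event, at most $3t$ points of $\Omega$ have $y=1$, and the sum of $e^2$ over the other points of $\Omega$ is at most $3s$.

*Noise.* Condition on an $\Omega$ for which both events hold. Use $|f|\le2\xi$ on the points with $y=1$, and the width bound on the other points. This gives

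$$\mathbb E_{\mathcal E}\sup_{f\in\mathsf G}\pm\sum_\Omega\mathcal Ef\le\sigma\big(6\xi t+\sqrt3\,\xi t\big)\le8\xi^2t.$$

By (5), $\sum_\Omega f^2\le cs\rho^2$ on $\mathsf G$. So (F2) shows that, except with probability $2\exp(-t)$,

$$\sup_{f\in\mathsf G}\Big|\sum_\Omega\mathcal Ef\Big|\le8\xi^2t+c\,\xi\rho\sqrt{st}\le c\,s\rho\rho_0.\tag{6}$$

*Union bound.* Use the radii $\rho=2^i\rho_0$ for $0\le i\le\lceil\log_2(2\sqrt s)\rceil$. There are at most $3N$ of them, and the largest is at least $2\xi$. By the choice of $t$, (5) and (6) hold for all pieces and radii with probability at least $1-1/N$.

For $\hat{\mathcal X}\in\mathsf S_\xi$ and $f=\hat{\mathcal X}-\mathcal X$, we have $s\Delta(\hat{\mathcal X})=\sum_\Omega(f^2-2\mathcal Ef)$. Taking the smallest radius with $\rho\ge\|f\|$ gives

$$\big|\max\{\Delta(\hat{\mathcal X}),0\}-\|f\|^2\big|\le c\rho_0\max\{\rho_0,\|f\|\}.$$

Apply $|\sqrt u-\sqrt v|\le|u-v|/\sqrt v$ with $v=\|f\|^2$ if $\|f\|\ge\rho_0$, and $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ otherwise. Both cases give the bound $c\rho_0$. ∎

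### A.2 Proof for Corollary 1

For (a), apply Theorem 1 with target $\mathcal Y$ and $\sigma=0$, and use $\|\mathcal X-\hat{\mathcal X}\|\le\|\mathcal Y-\hat{\mathcal X}\|+\|\mathcal E\|$. In (b), $\Delta(\hat{\mathcal X})\le0$. In (c), $\Delta(\hat{\mathcal X})\le\Delta(\mathcal X')$ for every $\mathcal X'\in\mathsf S_\xi$, and we apply Theorem 1 to both tensors. ∎

### A.3 Proof for Theorem 2

The zero estimator has risk at most $\min\{\xi^2,\kappa^2\}$. By Corollary 1(b), least squares has risk at most $\psi^2+4\xi^2/N$. This proves the upper bound.

For the lower bounds, constants may depend on the quantities allowed in the theorem. Say that a matrix $M$ has *cost at most $\mu$ in mode $j$* if $M=QU_j$ for some matrix $Q$ and some network as in (1), with

$$\|Q\|_{\rm op}\,\eta^{L_j}\,\|Z^{(j)}\|\prod_l\|W_l^{(j)}\|_F\le\mu.$$

The next two lemmas are proved in Appendices B.2 and B.3.

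**Lemma 2.** *Put $\Pi=c\log^{2+L/2}(3m)$ in case (a) and $\Pi=c\,m^{\delta/(2k)}$ in case (b), with $c\ge1$ sufficiently large. There is an integer $\bar r\ge\max\{1,m/\Pi\}$ such that the following hold in every mode $j$.*

*(i) If $1\le r\le d_j/2$, every matrix in $\{\pm1\}^{r\times n_j}$ has cost at most $c\,r^{(L_j+1)/2}$. The matrix $Q$, the weights and $\|Z^{(j)}\|$ are the same for all of them.*

*(ii) If $1\le r\le\bar r$, there is $M_j\in\{0,\pm1\}^{r\times n_j}$ of cost at most $\Pi\sqrt r$ whose rows are orthogonal and have at least $n_j/2$ nonzero entries each.*

**Lemma 3.** *Let $\mathcal B_1,\dots,\mathcal B_J$ be orthogonal tensors with $\sum_b\mathcal B_b^2\le1$ and $2^{-k}/J\le\|\mathcal B_b\|^2\le1/J$. Suppose that $\mathcal X_\varsigma=\epsilon\sum_b\varsigma_b\mathcal B_b$ lies in $\mathsf S$ for all $\varsigma\in\{\pm1\}^J$, and that*

$$\epsilon^2\le\xi^2\min\Big\{\frac J{4s},\ \frac1{2\log(2^{k+6}N)}\Big\}.$$

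*Then $\mathfrak M\ge2^{-k-3}\epsilon^2$.*

In each family below, $\mathcal X_\varsigma$ is the Tucker product of a core of norm $\epsilon$ with matrices from Lemma 2. Let $\mu$ bound the product of their costs. Absorb the matrices $Q$ into the core. This represents the whole family in the form (1), with common budgets whose value of $\kappa$ is at most $\epsilon\mu$.

Suppose that $\epsilon\mu\le\kappa$. In case (b), enlarge $\beta_C$ to reach the prescribed $\kappa$. In case (a), use positive homogeneity to rescale every $Z^{(j)}$ and $W_l^{(j)}$ to its prescribed budget, and compensate in the core. The product of the norms is unchanged, so the core has norm at most $\beta_C$. In both cases the family lies in $\mathsf S$. Lemma 3, with the largest admissible $\epsilon$, gives

$$\mathfrak M\ge\frac{c\,\xi^2}{s\log(3N)}\min\{s,\ J,\ T/\mu^2\}.\tag{7}$$

*Varying the core.* Let $r=\min\{\bar r,\lceil T^{1/(2k)}\rceil\}$ and $J=r^k$. Use $M_j$ in every mode, and a core with entries $\pm\epsilon/\sqrt J$. The tensors $\mathcal B_b$ are the outer products of rows of $M_1,\dots,M_k$, divided by $\sqrt J$. They satisfy the conditions of Lemma 3, and $\mu^2=\Pi^{2k}J$. Moreover,

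$$\Pi^{-k}\min\{m^k,\sqrt T\}\le J\le2^k\max\{1,\sqrt T\},\qquad p_0\le(kL+1)m^k.$$

Hence the minimum in (7) is at least $c\,\Pi^{-2k}\min\{s,T,p_0,\sqrt T\}$.

*Varying the latent variables of mode $j$.* Let $r=\min\{\lfloor d_j/2\rfloor,\bar r,r_j\}$. Since $r_j\le d_j\le m$ and $d_j\ge2$, we have $r\ge r_j/(3\Pi)$. Use the core $\epsilon r^{-1/2}I_r$ with the following factors:

- an arbitrary sign matrix $\varsigma\in\{\pm1\}^{r\times n_j}$ in mode $j$;
- the matrix $M_i$ in one other mode $i$;
- a row of ones in each remaining mode, from Lemma 2(i) with $r=1$.

Then $J=rn_j$, and the tensors $\mathcal B_{b,x}(\omega)=r^{-1/2}\mathbf 1\{\omega_j=x\}[M_i]_{b,\omega_i}$ satisfy the conditions of Lemma 3. Here $\mu^2=c\,\Pi^2r^{L_j+2}$.

If $T\le n_j$, then $r_j=1$. Otherwise $r_j\le2(T/n_j)^{1/(L_j+3)}$. In both cases $T/r^{L_j+2}\ge2^{-L-3}\min\{T,n_jr_j\}$. Hence the minimum in (7) is at least $c\,\Pi^{-2}\min\{s,T,n_jr_j\}$.

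One of the $k+1$ summands in (3) is at least $p_*/(k+1)$. Choosing the corresponding family, and using $\mathfrak R=\xi^2\min\{s,T,p_*\}/s$, we obtain $\mathfrak M\ge c\,\Pi^{-2k}\mathfrak R/\log(3N)$. This proves (a) and (b). ∎

## B Proof for lemmas

### B.1 Proof for Lemma 1

Let $\Gamma$ be the set of 1-Lipschitz functions $\mathbb R\to\mathbb R$ that vanish at zero. We first normalize the model, omitting the mode index when it is clear.

Put $\pi_0=\beta_0/\sqrt{n_j}$, $\pi_l=\eta\beta_l\pi_{l-1}$ and $g_l(u)=g(\beta_l\pi_{l-1}u)/\pi_l$, so that $g_l\in\Gamma$. Divide the weights and the core by their budgets, and divide the output of layer $l$ by $\pi_l$, counting $Z$ as layer 0. Keeping the same letters, we have

$$H_l=g_l(W_lH_{l-1}),\qquad U_j=H_{L_j},\qquad\hat{\mathcal X}=\kappa\,\mathcal C[U_1,\dots,U_k],$$

where $\|H_0\|,\|W_l\|_F,\|\mathcal C\|_F\le1$. Note that $|H_l|\le|H_0|$. Let $W_{L_j+1}:\mathbb R^{m_j}\to\bigotimes_{i\ne j}\mathbb R^{m_i}$ be contraction with $\mathcal C$ along mode $j$. Its Frobenius norm is at most 1.

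We need three auxiliary lemmas, proved in Appendices B.4–B.6.

**Lemma 4.** *Put $\tau_j=r_j\sqrt{n_j/T}$. For each mode $j$ there is a set of at most $\exp(cLn_jr_j\Lambda)$ codes $(K_0,\dots,K_{L_j},e_j)$, where the $K_l$ are matrices with $n_j$ columns, $e_j:[n_j]\to[1,5\sqrt{n_j}]$ and $\|e_j\|\le5$, with the following property. Every normalized model has a code, and matrices $V_l$ with $\|V_l\|_{\rm op}\le1$, such that the recursion*

$$\tilde H_0=0,\qquad\bar H_l=\tilde H_l+V_lK_l,\qquad\tilde H_{l+1}=g_{l+1}(W_{l+1}\bar H_l)\tag{8}$$

*and the residual $R_j=W_{L_j+1}(H_{L_j}-\bar H_{L_j})$ satisfy*

$$|H_0|\le e_j,\qquad\sum_l|K_l|\le e_j,\qquad|R_j|\le\tau_je_j.$$

*The $V_l$ depend only on the weights and the core.*

**Lemma 5.** *Let $1\le e\le b$ for a number $b$, and suppose that $|\phi|\le e$ for all $\phi\in\Psi$. Write $\Gamma\circ\Psi=\{\gamma\circ\phi:\gamma\in\Gamma,\phi\in\Psi\}$. For $0<\lambda\le1$,*

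$$w_a(\Gamma\circ\Psi)\le\sqrt{1+\lambda}\;w_a(\Psi)+c\sqrt{\lambda^{-1}\log(2b)}\,\|ae\|_F.$$

**Lemma 6.** *Let $F$ be a fixed vector-valued function with $|F|\le e_0$, and let $A\ge1$. For $1\le i\le q$, suppose that the members of $\Phi_i$ are bounded in absolute value by $e_i$, and that $w_a(\Phi_i)\le A\|ae_i\|_F$ for all $a$. Then*

$$w_a\Big(\Big\{\langle v,F\rangle\prod_{i=1}^q\phi_i:\ |v|\le1,\ \phi_i\in\Phi_i\Big\}\Big)\le(q+1)^{3/2}A\,\Big\|a\prod_{i=0}^qe_i\Big\|_F.$$

Fix one code in each mode, and consider all models with these codes. Put $e=\prod_je_j$, so that $\|e\|\le5^k$. By continuity we may assume that $a>0$ everywhere.

*Step 1: neurons.* For a class $\Phi$, let $[\Phi]$ be the set of vector-valued functions $(\alpha_b\phi_b)_b$ with $|\alpha|\le1$ and $\phi_b\in\Phi$. In mode $j$, define

$$\Phi_0=\{0\},\qquad\Psi_l=\operatorname{conv}\Phi_l+\{v^\top K_l:|v|\le1\},\qquad\Phi_{l+1}=\Gamma\circ\Psi_l.$$

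These classes are symmetric and depend only on the code. Their members are bounded by $\sum_l|K_l|\le e_j$.

We show by induction that $\tilde H_l\in[\Phi_l]$. Let $w$ be a nonzero row of $W_{l+1}$. By Cauchy–Schwarz, $(w/|w|)^\top\bar H_l\in\Psi_l$. The function $u\mapsto g_{l+1}(|w|u)/|w|$ lies in $\Gamma$. So the corresponding row of $\tilde H_{l+1}$ lies in $|w|\Phi_{l+1}$, which is also true if $w=0$. The claim follows from $\sum_w|w|^2\le1$.

Lemma 5 with $\lambda=1/L$ gives

$$w_a(\Phi_{l+1})\le\sqrt{1+1/L}\,\big(w_a(\Phi_l)+\|ae_j\|_F\big)+c\sqrt{L\Lambda}\,\|ae_j\|_F.$$

Write $\Phi^{(j)}=\Phi_{L_j}$. Since $(1+1/L)^{L/2}\le2$, iteration yields

$$w_a(\Phi^{(j)})\le A\|ae_j\|_F,\qquad A=cL^{3/2}\sqrt\Lambda.\tag{9}$$

Denote the last stage of (8) in mode $j$ by $\bar U_j=\tilde U_j+V^{(j)}K^{(j)}$, where $\tilde U_j\in[\Phi^{(j)}]$.

*Step 2: telescoping.* We have $\hat{\mathcal X}/\kappa=\mathcal D_0+\sum_{j=1}^k\mathcal D_j$, where

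$$\mathcal D_0=\mathcal C[\bar U_1,\dots,\bar U_k],\qquad\mathcal D_j=\mathcal C[U_1,\dots,U_{j-1},U_j-\bar U_j,\bar U_{j+1},\dots,\bar U_k].$$

We use the following inclusion for both kinds of term. If $P_i\in[\Phi_i]$ for some classes $\Phi_i$, and $\mathcal B$ is an array of matching size, then

$$\Big\langle\mathcal B,\ F\otimes\bigotimes_iP_i\Big\rangle\in\|\mathcal B\|_F\operatorname{conv}\Big\{\langle v,F\rangle\prod_i\phi_i:\ |v|\le1,\ \phi_i\in\Phi_i\Big\}.\tag{10}$$

Indeed, the left side is $\sum_{\mathbf b}\langle\mathcal B_{\mathbf b},F\rangle\prod_i\alpha_{i,b_i}\phi_{i,b_i}$, and $\sum_{\mathbf b}|\mathcal B_{\mathbf b}|\prod_i|\alpha_{i,b_i}|\le\|\mathcal B\|_F$ by Cauchy–Schwarz.

*Step 3: the term $\mathcal D_0$.* Expand each $\bar U_i$ into its two summands. Consider the term that uses $\tilde U_i$ exactly for $i\in S$. Absorbing the matrices $V^{(i)}$ into the core does not increase its norm. The term then has the form (10), with the fixed function $F=\bigotimes_{i\notin S}K^{(i)}$ and $|F|\le\prod_{i\notin S}e_i$. Lemma 6 and (9), summed over the $2^k$ terms, give

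$$w_a(\{\mathcal D_0\})\le c_kA\|ae\|_F,\tag{11}$$

where the braces denote the set of values over all models with the given codes.

*Step 4: the terms $\mathcal D_j$.* We may assume that the modes were ordered so that $n_1\le\dots\le n_k$. We have

$$\mathcal D_j=\Big\langle R_j,\ \bigotimes_{i<j}U_i\otimes\bigotimes_{i>j}\bar U_i\Big\rangle.$$

Expand the $\bar U_i$ again, and consider the term that uses $\tilde U_i$ exactly for $i\in S\subseteq\{j+1,\dots,k\}$. Let $F=\bigotimes_{i>j,\,i\notin S}K^{(i)}$. Absorb the corresponding $V^{(i)}$ into $R_j$, obtaining $R'$ with $|R'|\le\tau_je_j$. With $\mathbf 1_x$ the coordinate vectors of $\mathbb R^{n_j}$, set

$$\nu(x)^2=\sum_{\omega:\,\omega_j=x}a(\omega)^2\prod_{i\ne j}e_i(\omega_i)^2,\qquad F'(\omega)=\frac{\mathbf 1_{\omega_j}\otimes F(\omega)}{\nu(\omega_j)},\qquad\mathcal B=\sum_x\nu(x)\,\mathbf 1_x\otimes R'(x).$$

Up to the order of the tensor factors, the term equals $\langle\mathcal B,F'\otimes\bigotimes_{i<j}U_i\otimes\bigotimes_{i\in S}\tilde U_i\rangle$. The function $F'$ depends only on $a$ and the codes, and

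$$\|\mathcal B\|_F^2\le\tau_j^2\sum_x\nu(x)^2e_j(x)^2=\tau_j^2\|ae\|_F^2.$$

For $i<j$, the row of $U_i$ computed by a weight vector $w$ is bounded by $|w|e_i$. Thus $U_i\in[\mathsf B_i]$, where $\mathsf B_i$ is the box of functions on $[n_i]$ bounded in absolute value by $e_i$. By (10) and multilinearity, the term lies in $\tau_j\|ae\|_F\operatorname{conv}\mathsf H$, where

$$\mathsf H=\Big\{\langle v,F'\rangle\prod_{i<j}\chi_i\prod_{i\in S}\phi_i:\ |v|\le1,\ \chi_i\text{ a vertex of }\mathsf B_i,\ \phi_i\in\Phi^{(i)}\Big\}.$$

For fixed vertices, absorb $\prod_i\chi_i$ into $F'$. Lemma 6 bounds the width of this part of $\mathsf H$ by

$$c_kA\,\Big\|a\nu^{-1}\prod_{i\ne j}e_i\Big\|_F=c_kA\sqrt{n_j}.$$

Writing $v=(v_x)_x$ in blocks, every $f\in\mathsf H$ satisfies $\|af\|_F^2\le\sum_x|v_x|^2\le1$, by the definition of $\nu$. There are at most $2^{kn_j}$ choices of vertices, because $n_i\le n_j$ for $i<j$. So (F2) gives $w_a(\mathsf H)\le c_kA\sqrt{n_j}$. Summing over $S$, we obtain

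$$w_a(\{\mathcal D_j\})\le c_kA\,\tau_j\sqrt{n_j}\,\|ae\|_F=c_kA\,\frac{n_jr_j}{\sqrt T}\,\|ae\|_F.\tag{12}$$

*Step 5: the pieces.* If $\sqrt T\le p_0$, take one piece for each tuple of codes. Lemma 4 bounds their number. Since $\kappa/\sqrt T=\xi/\sqrt s$, (11) and (12) give

$$w_a(\mathsf P)\le c_kA\,\xi p_*s^{-1/2}\|ae\|_F.\tag{13}$$

If $p_0<\sqrt T$, first round the core and each weight matrix to an $\epsilon$-net inside its unit Frobenius ball, where $\epsilon^{-1}=(kL+1)\sqrt{N(1+T)}$. There are at most $(3/\epsilon)^{p_0}\le\exp(c_kLp_0\Lambda)$ outcomes. Apply Lemma 4 to the rounded model, and take one piece for each outcome and tuple of codes.

Within such a piece, the rounded weights and core, the $V_l$ and the $K_l$ are all fixed. Hence the term $\mathcal D_0$ of the rounded model is a single tensor and has width zero. The bound (12) still holds.

Rounding one block at a time changes $\hat{\mathcal X}/\kappa$ pointwise by a total of at most $(kL+1)\epsilon\prod_j|H_0^{(j)}|\le e/\sqrt{NT}$. The set of these changes has width at most $\sum_\omega ae/\sqrt{NT}\le\|ae\|_F/\sqrt T$. So (13) holds again.

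In both cases, dividing $e$ by $5^k$ gives the lemma. ∎

### B.2 Proof for Lemma 2

Choose $t_0$ with $g(t_0)\ne0$. For $z\in\{0,1\}^D$, a layer with weight $(t_0/g(t_0))I_D$ maps $g(t_0)z$ to itself. Call this a copy layer. Its Frobenius norm is $c\sqrt D$. Unused coordinates are padded with zeros throughout.

(i) Encode each column of the sign matrix by the indicators of its positive and negative entries, which form a vector $z\in\{0,1\}^{2r}$ with $|z|=\sqrt r$. Use the latent vector $g(t_0)z$, then $L_j$ copy layers, and $Q=(I_r,-I_r)/g(t_0)$. The cost is at most $c\,r^{(L_j+1)/2}$.

(ii) Choose the following parameters.

- In case (a), let $q=\lfloor\log_2m\rfloor$, $u=1$ and $\bar r=\lfloor m/(q+1)\rfloor$.
- In case (b), let $q=\lceil kL/\delta\rceil$, $u=\lfloor q^{-1}\log_2m\rfloor$ and $\bar r=\lfloor m/2^q\rfloor$.

Put $D=q(2^u-1)+1$. Then $D=q+1$ in case (a), and $D\le qm^{1/q}\le qm^{\delta/2}$ in case (b). Taking $m_0$ large, we have in both cases

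$$D\le d_j,\qquad\max\{1,m/\Pi\}\le\bar r\le2^{qu}\le m,\qquad(q+1)\bar r\le m.$$

There are coefficients such that

$$(-1)^t=\sum_{i=0}^q\lambda_i\,g(a_it+b_i)\qquad\text{for }t=0,1,\dots,q.\tag{14}$$

For ReLU, use $g(1)-2g(t)+4\sum_{i=1}^{q-1}(-1)^{i+1}g(t-i)$. In case (b), $g$ is not a polynomial, because a Lipschitz polynomial vanishing at zero is linear. For continuous nonpolynomial $g$, the functions $t\mapsto g(at+b)$ span a dense subspace of $C[0,q]$ (Leshno et al., 1993). Their restrictions to $\{0,\dots,q\}$ therefore contain a basis of $\mathbb R^{q+1}$, which gives (14).

For $x=(x_1,\dots,x_q)\in(\mathbb F_2^u)^q$, let $z(x)\in\{0,1\}^D$ consist of a constant 1 and the bits $\langle y,x_b\rangle\bmod2$, for $b\in[q]$ and $0\ne y\in\mathbb F_2^u$. Assign each latent vector $g(t_0)z(x)$ to $\lfloor n_j/2^{qu}\rfloor$ columns. This uses at least half of the columns. Give the other columns the latent vector zero. Apply $L_j-1$ copy layers.

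For $\mathbf y=(y_1,\dots,y_q)\in(\mathbb F_2^u)^q$, the integer $t_{\mathbf y}(x)=\sum_b(\langle y_b,x_b\rangle\bmod2)$ is a sum of at most $q$ coordinates of $z(x)$. Choose $r$ distinct values of $\mathbf y$. Let the last layer compute the $(q+1)r$ numbers $g(a_it_{\mathbf y}+b_i)$, and take $Q=I_r\otimes\lambda^\top$.

By (14), the rows of $QU_j$ are the distinct Walsh characters $(-1)^{t_{\mathbf y}(x)}$ on the assigned columns, and zero elsewhere. They are therefore orthogonal. The cost is at most

$$c\,D^{L_j/2}\,|\lambda|\,\Big(r\sum_i(qa_i^2+b_i^2)\Big)^{1/2}.$$

This is at most $c\,q^{2+L/2}\sqrt r$ in case (a), and at most $c\,m^{L/(2q)}\sqrt r\le c\,m^{\delta/(2k)}\sqrt r$ in case (b). ∎

### B.3 Proof for Lemma 3

We use Assouad's method (see Tsybakov, 2009). Let $\varsigma$ be uniform on $\{\pm1\}^J$. Since $\|\mathcal X_\varsigma\|\le\epsilon$, projecting an estimator onto the ball of radius $\epsilon$ does not increase its loss on this family. After projection the loss is at most $4\epsilon^2$.

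Flipping $\varsigma_b$ changes the law of the observations by a Kullback–Leibler divergence of $2s\epsilon^2\|\mathcal B_b\|^2/\xi^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So every guess of $\varsigma_b$ is wrong with probability at least $1/4$.

Take as the guess the sign of the coefficient of the estimator along $\mathcal B_b$. By orthogonality, each wrong sign contributes at least $\epsilon^2\|\mathcal B_b\|^2$ to the loss. The average risk is thus at least $2^{-k-2}\epsilon^2$.

By Hoeffding's inequality and $\sum_b\mathcal B_b^2\le1$,

$$\mathbb P(\|\mathcal X_\varsigma\|_\infty>\xi)\le2N\exp\big(-\xi^2/(2\epsilon^2)\big)\le2^{-k-5}.$$

These sign vectors contribute at most $2^{-k-3}\epsilon^2$ to the average risk. Hence some $\mathcal X_\varsigma\in\mathsf S_\xi$ has risk at least $2^{-k-3}\epsilon^2$. ∎

### B.4 Proof for Lemma 4

A $D$-dimensional Euclidean unit ball contains an $\epsilon$-net of size at most $(3/\epsilon)^D$ for $0<\epsilon\le1$. We first arrange that $\|R_j\|\le\tau_j$ and $\sum_l\|K_l\|\le2$.

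*Case $r_j=d_j$.* Take $V_0=I$, and let $K_0$ be a point nearest to $H_0$ in a fixed $(1+T)^{-1/2}$-net of the unit ball. Set $V_l=0$ and $K_l=0$ for $l\ge1$. All layers are 1-Lipschitz, so $\|R_j\|\le(1+T)^{-1/2}\le\tau_j$. There are at most $\exp(cn_jr_j\Lambda)$ choices of $K_0$.

*Case $r_j<d_j$.* Put $r=16r_j$ and $\theta=2/\sqrt r\le1/2$. Fix an $r^{-1/2}$-net $\mathsf K$ inside the unit ball of $(\mathbb R^{r\times n_j},\|\cdot\|)$.

For $0\le l\le L_j$, let the columns of $V_l$ be the $r$ leading right singular vectors of $W_{l+1}$. Choose them by a fixed rule, and pad with zero columns if there are fewer than $r$. Since $\|W_{l+1}\|_F\le1$,

$$\|W_{l+1}(I-V_lV_l^\top)\|_{\rm op}\le r^{-1/2}.$$

Let $D_l=H_l-\tilde H_l$, and suppose that $\|D_l\|\le\theta^l$. This holds for $l=0$. Choose $K_l\in\theta^l\mathsf K$ with $\|V_l^\top D_l-K_l\|\le r^{-1/2}\theta^l$. Then

$$H_l-\bar H_l=(I-V_lV_l^\top)D_l+V_l(V_l^\top D_l-K_l),$$

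and hence

$$\|W_{l+1}(H_l-\bar H_l)\|\le2r^{-1/2}\theta^l=\theta^{l+1}.$$

For $l<L_j$, this gives $\|D_{l+1}\|\le\theta^{l+1}$, because $g_{l+1}$ is 1-Lipschitz. For $l=L_j$, we use $r_j^{L_j+3}\ge T/n_j$ to get

$$\|R_j\|\le r_j^{-(L_j+1)/2}\le r_j\sqrt{n_j/T}=\tau_j.$$

Also $\sum_l\|K_l\|\le\sum_l\theta^l\le2$. The number of choices of $(K_l)_l$ is at most $(3\sqrt r)^{(L_j+1)rn_j}$. This is at most $\exp(cLn_jr_j\Lambda)$, since $r_j\le2+T$.

In both cases, define

$$e_j=1+\Big\lfloor|H_0|+\sum_l|K_l|+|R_j|/\tau_j\Big\rfloor.$$

The three pointwise bounds hold, and $\|e_j\|\le5$. Thus $e_j$ takes integer values in $[1,5\sqrt{n_j}]$, and there are at most $(5\sqrt{n_j})^{n_j}\le\exp(cn_j\Lambda)$ possibilities for it. ∎

### B.5 Proof for Lemma 5

On $\Gamma$, define the pseudometric

$$d(\gamma,\gamma')=\sup_{|u|\le b}\frac{|\gamma(u)-\gamma'(u)|}{\max\{1,|u|\}}\le2.$$

For each integer $i\ge0$, we partition $\Gamma$ by the grid argument of Kolmogorov & Tikhomirov (1961). For every $t\in\{1,2,4,\dots\}$ with $t<2b$, put $h=2^{-i-2}t$ and record $\lfloor\gamma(u)/h\rfloor$ at the multiples $u$ of $h$ in $[-t,t]$. The record at zero is zero, and neighboring records differ by at most one. So there are at most $\exp(c2^i\log(2b))$ cells.

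Two functions in one cell differ by at most $2h=2^{-i}t/2$ on $[-t,t]$. For a given $u$, take the smallest $t\ge\max\{1,|u|\}$. This shows that each cell has $d$-diameter at most $2^{-i}$.

Attach an independent standard Gaussian to every cell of every partition. Let $G_{i,\gamma}$ be the one attached to the cell of $\gamma$ at level $i$, and set $\zeta_\gamma=2\sum_{i\ge0}2^{-i}G_{i,\gamma}$. Then

$$\mathbb E\sup_\gamma\zeta_\gamma\le c\sum_{i\ge0}2^{-i}\sqrt{2^i\log(2b)}\le c\sqrt{\log(2b)}.$$

If $d(\gamma,\gamma')>0$, let $i\ge0$ be the least integer with $2^{-i}<d(\gamma,\gamma')$. The two functions lie in different cells at level $i$, and $d(\gamma,\gamma')\le2^{1-i}$. Therefore $\mathbb E(\zeta_\gamma-\zeta_{\gamma'})^2\ge8\cdot4^{-i}\ge d(\gamma,\gamma')^2$.

For $\phi,\phi'\in\Psi$, we have $|\gamma\circ\phi-\gamma'\circ\phi'|\le|\phi-\phi'|+d(\gamma,\gamma')\,e$. Hence

$$\|a(\gamma\circ\phi-\gamma'\circ\phi')\|_F^2\le(1+\lambda)\|a(\phi-\phi')\|_F^2+(1+\lambda^{-1})\,d(\gamma,\gamma')^2\|ae\|_F^2.$$

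The lemma follows from (F1), by comparison with the process

$$\sqrt{1+\lambda}\sum_\omega G_\omega a(\omega)\phi(\omega)+\sqrt{1+\lambda^{-1}}\,\|ae\|_F\,\zeta_\gamma,$$

whose two parts are taken to be independent. ∎

### B.6 Proof for Lemma 6

The class $\Phi_0=\{\langle v,F\rangle:|v|\le1\}$ is bounded by $e_0$, and

$$w_a(\Phi_0)=\mathbb E\Big|\sum_\omega G_\omega a(\omega)F(\omega)\Big|\le\|ae_0\|_F.$$

For $0\le i\le q$, put $a_i=a\prod_{i'\ne i}e_{i'}$. Telescoping and Cauchy–Schwarz give

$$\Big\|a\Big(\prod_{i=0}^q\phi_i-\prod_{i=0}^q\phi_i'\Big)\Big\|_F^2\le(q+1)\sum_{i=0}^q\|a_i(\phi_i-\phi_i')\|_F^2.$$

By (F1), applied to a sum of $q+1$ independent processes, the width of the product class is at most $\sqrt{q+1}\sum_iw_{a_i}(\Phi_i)$. Each summand is at most $A\|a_ie_i\|_F=A\|a\prod_{i=0}^qe_i\|_F$. ∎
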